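\documentclass[letterpaper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\bb}{{\boldsymbol b}}
\newcommand{\bc}{{\boldsymbol c}}
\newcommand{\be}{{\boldsymbol e}}
\newcommand{\bg}{{\boldsymbol g}}
\newcommand{\bh}{{\boldsymbol h}}
\newcommand{\bp}{{\boldsymbol p}}
\newcommand{\bu}{{\boldsymbol u}}
\newcommand{\bv}{{\boldsymbol v}}
\newcommand{\bw}{{\boldsymbol w}}
\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\by}{{\boldsymbol y}}
\newcommand{\bz}{{\boldsymbol z}}
\newcommand{\bzeta}{{\boldsymbol \zeta}}
\newcommand{\bA}{{\boldsymbol A}}
\newcommand{\bB}{{\boldsymbol B}}
\newcommand{\bE}{{\boldsymbol E}}
\newcommand{\bG}{{\boldsymbol G}}
\newcommand{\bH}{{\boldsymbol H}}
\newcommand{\bI}{{\boldsymbol I}}
\newcommand{\bT}{{\boldsymbol T}}
\newcommand{\bW}{{\boldsymbol W}}
\newcommand{\bzero}{{\boldsymbol 0}}
\newcommand{\cA}{{\mathcal A}}
\DeclareMathOperator{\sinc}{sinc}
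\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{\textbf{Remark}}

\begin{document}

\title{A Short Proof of Super-Resolution for\\ Mutually Interfering Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two trains of point sources pass through different low-pass filters, and only the sum of the outputs is observed. Li and Chi proved that atomic norm minimization recovers both trains exactly when the sources in each train are separated and the filter phases and source signs are random. We give a short, self-contained proof of their theorem. Splitting the double zeros of the Fej\'er kernel yields the dual certificate of a single channel in closed form. The interference adds a polynomial with a double zero at every source, so a uniform bound on that polynomial finishes the argument. The separation condition is unchanged, and the sample complexity improves by a logarithmic factor.
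\end{abstract}

\section{Introduction}
A sensor often records several families of point sources at once, each blurred in its own way. Examples are fluorophores at different depths under a microscope, neurons near one electrode, and users sharing a wireless channel. One wants to locate every source and to decide which family it belongs to.

With two families, or channels, the recorded signal is
\begin{equation}\label{model}
y(\tau)=\sum_{i=1}^{2}\sum_{k=1}^{K_i}a_{ik}\,g_i(\tau-\tau_{ik}).
\end{equation}
The point spread functions $g_i$ are known and have cut-off frequency $2M$. The locations $\tau_{ik}\in[0,1)$ and the nonzero amplitudes $a_{ik}\in\mathbb{C}$ are unknown.

\subsection{Related Work and Contributions}
For one channel, Cand\`es and Fernandez-Granda \cite{CFG} showed that convex programming recovers sources separated by $1/M$. Their dual certificate combines shifts of the squared Fej\'er kernel and of its derivative. Its coefficients solve a linear system, and it is validated by numerical bounds on the kernel and its first three derivatives. Tang et al.\ \cite{TBSR} extended this analysis to random samples, using random signs, a grid and Bernstein's polynomial inequality. Later work along these lines treats smaller separations \cite{FG}, outliers \cite{FTWZ} and general random features \cite{PKP}.

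The two-channel theorem is due to Li and Chi \cite{LC15}, with the full proof in \cite{LC19}; see also the survey \cite{CF}. Theirs is the only proof we know of. It imports the kernel estimates of \cite{CFG}, controls the inverse of a randomly perturbed kernel matrix, proves concentration for the derivatives of orders $0$ through $3$ of the certificate, and then validates the certificate as in \cite{TBSR}.

We simplify the argument in two places. First, we solve the single-channel interpolation problem by a product formula. It gives nonnegative cardinal functions whose sum is at most one, so the single-channel certificate is valid by the triangle inequality. No kernel matrix is inverted and no kernel derivative is estimated. Second, we use these functions as the basis for the two-channel problem. The effect of the interference is then a single explicit term that vanishes to second order at the sources, and only its size has to be estimated. We use no result from the super-resolution literature. The outside tools are the Paley--Wiener theorem, Bernstein's polynomial inequality and two standard tail bounds.

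Several ideas are borrowed. Interpolating the signs with zero slope, starting from the squared Fej\'er kernel, comes from \cite{CFG}. The use of random signs and of a grid follows \cite{TBSR}. Adding one term per channel and bounding the cross terms by matrix concentration is the plan of \cite{LC15}. Nonnegative Hermite interpolation goes back to Fej\'er \cite{Fejer}, and moving the zeros of a sine product is a classical device in nonharmonic Fourier analysis \cite{Young}. We have not seen the particular product \eqref{product} elsewhere.

\subsection{Organization}
Section~\ref{sec:main} states the theorem, Section~\ref{sec:proof} proves it, and Section~\ref{sec:conclusion} concludes. We write $j=\sqrt{-1}$, and $(\cdot)^T$, $(\cdot)^*$ for the transpose and the adjoint. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The relation $A\lesssim B$ means that $A$ is at most an absolute constant times $B$. Finally, $\sinc t=\sin(\pi t)/(\pi t)$, $\hat f(\omega)=\int f(t)e^{-j2\pi\omega t}dt$, and
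\[
\rho(t,X)=\min\{1,\dist(t,X)\}.
\]

\section{Super-resolution by Convex Demixing}\label{sec:main}
Let $\bc(\tau)=(e^{-j2\pi n\tau})_{|n|\le 2M}\in\mathbb{C}^{4M+1}$. In the frequency domain, after division by the first filter, \eqref{model} becomes
\[
\by=\bx_1^\star+\bG\bx_2^\star,\qquad \bx_i^\star=\sum_{k=1}^{K_i}a_{ik}\bc(\tau_{ik}),
\]
where $\bG=\diag(\bg)$ and $\bg=(g_n)_{|n|\le2M}$ is the ratio of the two frequency responses. The atomic norm $\|\bx\|_{\cA}$ is the infimum of $\sum_l|b_l|$ over all finite decompositions $\bx=\sum_l b_l\bc(\tau_l)$. The convex demixing program of \cite{LC15} is
\begin{equation}\label{program}
\min_{\bx_1,\bx_2}\ \|\bx_1\|_{\cA}+\|\bx_2\|_{\cA}\quad\text{s.t.}\quad\by=\bx_1+\bG\bx_2 .
\end{equation}

The locations are fixed. Let $\Delta$ be the least wrap-around distance between two sources of the same channel. Put $K=K_1+K_2$, and let $u_{ik}=a_{ik}/|a_{ik}|$ be the signs.

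\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $M\ge4$, $\Delta\ge1/M$ and $\eta\in(0,1)$. Let the $g_n$ be independent and uniform on the unit circle. Let the signs $u_{ik}$ have mean zero and be independent of each other and of $\bg$. If
\begin{equation}\label{samples}
M\ge CK\log(M/\eta),
\end{equation}
then, with probability at least $1-\eta$, the pair $(\bx_1^\star,\bx_2^\star)$ is the unique solution of \eqref{program}.
\end{theorem}

Theorem~\ref{thm:main} contains \cite[Theorem~1]{LC15}. There the signs are i.i.d.\ and symmetric, hence of mean zero, and the requirement is
\[
M\ge C'\max\Big\{\log^2\tfrac{MK}{\eta},\ \max\{K_1,K_2\}\log\tfrac{K}{\eta}\log\tfrac{MK}{\eta}\Big\}.
\]
With $C'=3C$ this implies \eqref{samples}, by the second term if $K\ge2$ and by the first if $K=1$.

\begin{remark}\label{rmk:signs}
The randomness of the signs is used only once, in Proposition~\ref{prop:uniform}. Without it, the same proof gives recovery for all signs simultaneously when $M\ge CK(K+\log(M/\eta))$. The guarantee for arbitrary signs in \cite[Theorem~2.1]{LC19} requires $M$ of order at least $K^2\log(K/\eta)$.
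\end{remark}

\section{Proof of Main Result}\label{sec:proof}
We recall the optimality conditions, construct a certificate, and then validate it. It is convenient to work in the variable $t=M\tau$. Put $t_{ik}=M\tau_{ik}$ and $X_i=\{t_{i1},\dots,t_{iK_i}\}+M\mathbb{Z}$. Each $X_i$ is \emph{$1$-separated}: its points are at least $1$ apart. In particular $K_i\le M$. For $\bp\in\mathbb{C}^{4M+1}$ let
\[
F_{\bp}(t)=\bc(t/M)^*\bp=\sum_{|n|\le2M}p_ne^{j2\pi nt/M}.
\]
Parseval's identity and Bernstein's inequality \cite{Zygmund} read
\begin{equation}\label{bernstein}
\int_0^M|F_{\bp}|^2=M\|\bp\|^2,\qquad\|F_{\bp}'\|_\infty\le4\pi\|F_{\bp}\|_\infty .
\end{equation}
Let $\bE_i$ be the matrix that lists values and slopes at the sources of channel $i$:
\[
\bE_i\bp=\big((F_{\bp}(t_{ik}))_k,\ (F_{\bp}'(t_{ik}))_k\big)\in\mathbb{C}^{2K_i}.
\]

\subsection{Optimality Conditions}
The following is the usual duality criterion; compare \cite[Proposition~1]{LC15}.

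\begin{prop}\label{prop:dual}
Suppose that the map $\bp\mapsto(\bE_1\bp,\bE_2\bG^*\bp)$ is onto. Suppose also that, for some $\bp$, the polynomials $P_1=F_{\bp}$ and $P_2=F_{\bG^*\bp}$ satisfy
\begin{equation}\label{conditions}
P_i(t_{ik})=u_{ik}\ \text{ for all }k,\qquad|P_i|<1\ \text{ off }X_i
\end{equation}
for $i=1,2$. Then $(\bx_1^\star,\bx_2^\star)$ is the unique solution of \eqref{program}.
\end{prop}

\begin{proof}
Let $(\bx_1,\bx_2)$ be feasible. The convex hull of the compact set $\{e^{j\theta}\bc(\tau)\}$ is compact, so there are decompositions $\bx_i=\sum_lb_{il}\bc(s_{il}/M)$, with $b_{il}\ne0$, that attain the atomic norms. Computing $\by^*\bp$ in two ways gives
\begin{align*}
\sum_i\|\bx_i^\star\|_{\cA}&\le\sum_{i,k}|a_{ik}|=\by^*\bp\\
&=\sum_{i,l}\bar b_{il}P_i(s_{il})\le\sum_i\|\bx_i\|_{\cA}.
\end{align*}
So $(\bx_1^\star,\bx_2^\star)$ is optimal, and every optimal pair has all $s_{il}\in X_i$. By surjectivity, the $K$ vectors $\bc(\tau_{1k})$ and $\bG\bc(\tau_{2k})$ are linearly independent. Hence $\by$ has only one expansion in them.
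\end{proof}

\subsection{Construction of the Dual Certificate}
We begin with cardinal functions on the real line.

\begin{lemma}\label{lem:cardinal}
Let $X\subset\mathbb{R}$ be $1$-separated. There are continuous real functions $\ell_\xi$, $\xi\in X$, with $\ell_\xi(\xi+\cdot)$ determined by the set $X-\xi$, such that
\begin{enumerate}[(a)]
\item $\ell_\xi(t)=1+O((t-\xi)^2)$ as $t\to\xi$;
\item $|\ell_\xi(t)|\lesssim(1+|t-\xi|)^{-2}\rho(t,X\setminus\{\xi\})$;
\item $\hat\ell_\xi$ vanishes outside $[-1,1]$;
\item $\sum_{\xi\in X}\ell_\xi(t)^2\le1-\rho(t,X)^2/15$.
\end{enumerate}
\end{lemma}

\begin{proof}
Translate so that $\xi=0$. Round each positive $\lambda\in X$ to the integer $\nu=\lfloor\lambda+\frac13\rfloor$, and each negative one to $\nu=-\lfloor|\lambda|+\frac13\rfloor$. These integers are distinct and nonzero. Define
\begin{equation}\label{product}
\begin{gathered}
\ell_0(t)=\sinc^2t\prod_{\lambda\in X\setminus\{0\}}\big(1-r_\lambda(t)^2\big),\\
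r_\lambda(t)=\frac{t(\lambda-\nu)}{\lambda(t-\nu)} .
\end{gathered}
\end{equation}
If $\lambda\ne\nu$, the factor indexed by $\lambda$ splits the double zero of $\sinc^2$ at $\nu$ into two simple zeros, one of which is $\lambda$. On bounded subsets of $\mathbb{C}$ we have $r_\lambda=O(\nu^{-2})$ for large $|\nu|$, so $\ell_0$ is entire. Since $r_\lambda(0)=0$, (a) holds.

\emph{Decay.} Put $\gamma_m=2/(3m+2)$. The rounding gives
\begin{equation}\label{rounding}
|1-\nu/\lambda|\le\gamma_{|\nu|},\qquad0<\nu/\lambda\le6/5 .
\end{equation}
Indeed, either $|\nu|\le|\lambda|<|\nu|+\frac23$, or else $|\nu|\ge2$ and $0<\nu/\lambda-1\le1/(3|\nu|-1)$.

Fix a real $t$, which by continuity we may take to be a non-integer, and let $m=\lfloor|t|+\frac12\rfloor$. Note that $|\sinc t|\le|t-\nu|/|t|$ for every integer $\nu$. Also,
\begin{equation}\label{tail}
|\sinc t|\le\gamma_m\ \text{ and }\ 1/|t|\le\tfrac{10}{3}\gamma_m\quad\text{if }|t|\ge\tfrac34 .
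\end{equation}
For $m\ge2$ this follows from $1/|t|\le2/(2m-1)\le3\gamma_m$. For $m=1$ use $1/|t|\le\frac43$ and $|\sinc t|\le\big|1-1/|t|\big|\le\frac13$.

Call $\lambda$ \emph{exceptional} if $|t-\nu|<\frac12$. If $\lambda$ is not exceptional, then $|t/(t-\nu)|\le1+2|\nu|$, and \eqref{rounding} gives
\begin{equation}\label{ordinary}
|r_\lambda(t)|\le\tfrac43,\qquad\text{hence}\qquad|1-r_\lambda(t)^2|\le1 .
\end{equation}
At most one $\lambda$ is exceptional. It has $|\nu|=m\ge1$, so
\begin{equation}\label{exceptional}
|r_\lambda(t)\sinc t|\le|1-\nu/\lambda|\le\gamma_m .
\end{equation}
Since $|1-r^2|\le\max\{1,r^2\}$ for real $r$, \eqref{tail}--\eqref{exceptional} yield
\begin{equation}\label{envelope}
|\ell_0(t)|\le\begin{cases}\sinc^2t,&|t|\le1/2,\\ 4/\pi^2,&|t|\ge1/2,\\ \gamma_m^2,&|t|\ge3/4.\end{cases}
\end{equation}
These bounds remain true if any of the factors $1-r_\lambda^2$ are omitted from \eqref{product}.

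\emph{Vanishing at the other points.} Suppose $d=|t-\lambda|\le\frac14$ for some $\lambda\in X\setminus\{0\}$, so that $|t|\ge\frac34$. We claim that
\begin{equation}\label{linear}
|\ell_0(t)|\le8d\,\gamma_m^2 .
\end{equation}
By \eqref{rounding},
\[
|1-r_\lambda(t)|=\Big|\frac{\nu(t-\lambda)}{\lambda(t-\nu)}\Big|\le\frac{6d}{5|t-\nu|}.
\]
If $\lambda$ is not exceptional, its factor has modulus at most $\frac{12}{5}d\cdot\frac73\le8d$, and \eqref{envelope} bounds the rest of \eqref{product} by $\gamma_m^2$. If $\lambda$ is exceptional, then \eqref{tail}--\eqref{exceptional} give
\begin{align*}
|\ell_0(t)|&\le|(1-r_\lambda(t))\sinc t|\cdot|(1+r_\lambda(t))\sinc t|\\
&\le\frac{6d}{5|t|}\cdot2\gamma_m\le8d\,\gamma_m^2 .
\end{align*}
This proves \eqref{linear}, which together with \eqref{envelope} gives (b).

\emph{Bandwidth.} By the Paley--Wiener theorem \cite{Young}, an entire function of exponential type at most $2\pi$ that is square integrable on $\mathbb{R}$ has spectrum in $[-1,1]$. This applies to each finite partial product in \eqref{product}, which is $\sinc^2$ times a rational function bounded at infinity. By \eqref{envelope} and dominated convergence, the partial products tend to $\ell_0$ in $L^1(\mathbb{R})$. This gives (c).

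\emph{Summation.} Fix $t$ and let $d=\dist(t,X)$. As $\xi$ runs over $X$, the integer $\lfloor|t-\xi|+\frac12\rfloor$ takes each value at most twice, and
\[
2\sum_{m\ge1}\gamma_m^4\le2\Big(\frac{16}{625}+\frac1{256}+\int_2^\infty\!\frac{16\,ds}{(3s+2)^4}\Big)<\frac1{15}.
\]
For $|s|\le\frac14$, Euler's sine product and $e^{-x}\le1-x+x^2/2$ give $\sinc^4s\le e^{-2\pi^2s^2/3}\le1-5s^2$.

If $d\le\frac14$, apply \eqref{envelope} to the point of $X$ nearest to $t$, and \eqref{linear} to the others. The sum in (d) is at most
\[
1-5d^2+\tfrac{64}{15}d^2\le1-\tfrac1{15}d^2 .
\]
If $d>\frac14$, use \eqref{envelope} alone. The nearest point contributes at most $\sinc^4\frac14\le\frac{11}{16}$. The second nearest is at distance at least $\frac12$ and contributes at most $16/\pi^4<\frac16$. All others are at distance at least $1$. The sum is at most $\frac{11}{16}+\frac16+\frac1{15}<\frac{14}{15}$.
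\end{proof}

The squares $\ell_\xi^2$ have bandwidth $2$, which is exactly what the measurements allow. They solve the interpolation problem of each channel.

\begin{prop}\label{prop:single}
For $i=1,2$ there is a matrix $\bH_i$, depending only on $M$ and the locations, such that $\bE_i\bH_i=\bI$ and
\begin{enumerate}[(a)]
\item $|F_{\bH_i\bw}(t)|\le1-\rho(t,X_i)^2/15$ if $\bw=(\boldsymbol\alpha,\bzero)$ with $\boldsymbol\alpha\in\mathbb{C}^{K_i}$ and $\|\boldsymbol\alpha\|_\infty\le1$;
\item $\|F_{\bH_i\bw}\|_\infty\lesssim\|\bw\|_\infty$ for all $\bw\in\mathbb{C}^{2K_i}$;
\item $\bE_i$ and $M\bH_i$ have entries of modulus $\lesssim1$ and spectral norms $\lesssim\sqrt M$.
\end{enumerate}
\end{prop}

\begin{proof}
Apply Lemma~\ref{lem:cardinal} to $X_i$. Given $\bw=(\boldsymbol\alpha,\boldsymbol\beta)$, regard $\boldsymbol\alpha$ and $\boldsymbol\beta$ as $M$-periodic functions on $X_i$, and set
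\begin{equation}\label{hermite}
F(t)=\sum_{\xi\in X_i}\big(\alpha_\xi+\beta_\xi(t-\xi)\big)\,\ell_\xi(t)^2 .
\end{equation}
The term $f_\xi$ of this series has spectrum in $[-2,2]$ and satisfies
\begin{equation}\label{term}
|f_\xi(t)|\lesssim(|\alpha_\xi|+|\beta_\xi|)(1+|t-\xi|)^{-3}.
\end{equation}
So $F$ is continuous and $M$-periodic, with $n$th Fourier coefficient $M^{-1}\sum_k\hat f_{t_{ik}}(n/M)$. This coefficient vanishes for $|n|>2M$ and has modulus $\lesssim\|\bw\|_1/M$. Hence $F=F_{\bH_i\bw}$ for a matrix $\bH_i$ with entries $\lesssim1/M$.

By Lemma~\ref{lem:cardinal}(a),(b), near each $\xi\in X_i$ we have $F(t)=\alpha_\xi+\beta_\xi(t-\xi)+O((t-\xi)^2)$. That is, $\bE_i\bH_i=\bI$. Part (a) follows from Lemma~\ref{lem:cardinal}(d), and part (b) from \eqref{term}. By \eqref{bernstein}, \eqref{term} and Cauchy--Schwarz,
\[
M\|\bH_i\bw\|^2\lesssim\int_0^M\sum_{\xi\in X_i}\frac{|\alpha_\xi|^2+|\beta_\xi|^2}{(1+|t-\xi|)^3}\,dt\lesssim\|\bw\|^2 .
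\]

The entries of $\bE_i$ have modulus at most $4\pi$. For its norm we use Gallagher's large sieve argument \cite{Gallagher}. Sum the elementary inequality $|f(\xi)|^2\le2\int_\xi^{\xi+1}(|f|^2+|f'|^2)$ over $\xi=t_{i1},\dots,t_{iK_i}$ and over $f=F_{\bp},F_{\bp}'$. The intervals do not overlap modulo $M$, so Parseval's identity gives $\|\bE_i\bp\|^2\lesssim M\|\bp\|^2$.
\end{proof}

We now couple the channels. For $\bw=(\bw_1,\bw_2)$ put
\[
\bp=\bH_1\bw_1+\bG\bH_2\bw_2 .
\]
Since $\bG$ is unitary, $(\bE_1\bp,\bE_2\bG^*\bp)=(\bI+\bW)\bw$, where
\[
\bW=\begin{bmatrix}\bzero&\bE_1\bG\bH_2\\ \bE_2\bG^*\bH_1&\bzero\end{bmatrix}.
\]
Suppose that $\|\bW\|\le\frac12$. Then the map in Proposition~\ref{prop:dual} is onto. Let $\bv_i=((u_{ik})_k,\bzero)$, and choose
\begin{equation}\label{choice}
\bw=(\bI+\bW)^{-1}(\bv_1,\bv_2).
\end{equation}
The polynomials $P_1=F_{\bp}$ and $P_2=F_{\bG^*\bp}$ then satisfy $P_i(t_{ik})=u_{ik}$ and $P_i'(t_{ik})=0$. The single-channel certificate $F_{\bH_i\bv_i}$ has the same values and slopes. So the interference term
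\[
R_i=P_i-F_{\bH_i\bv_i}
\]
vanishes on $X_i$ together with its derivative. Substituting $\bw_1=\bv_1-\bE_1\bG\bH_2\bw_2$ into $\bp$ gives
\begin{equation}\label{remainder}
R_1(t)=\bc(t/M)^*(\bI-\bH_1\bE_1)\bG\bH_2\bw_2 .
\end{equation}
The formula for $R_2$ is obtained by exchanging the indices and replacing $\bG$ with $\bG^*$.

\subsection{Validation of the Dual Certificate}
It remains to show that $\bW$ and the $R_i$ are small. Put $L=\log(60M/\eta)$. We use two standard tail bounds.

First, let $\bB_n$ be fixed $d_1\times d_2$ matrices, and let $\sigma^2$ be the larger of $\|\sum_n\bB_n\bB_n^*\|$ and $\|\sum_n\bB_n^*\bB_n\|$. Then
\begin{equation}\label{matrixtail}
\mathbb{P}\Big\{\Big\|\sum_ng_n\bB_n\Big\|>\sigma\sqrt{2L}\Big\}\le(d_1+d_2)e^{-L}.
\end{equation}
For Rademacher coefficients $\varepsilon_n$ this is \cite[Theorem~1.5]{Tropp}. It carries over by conditioning on $\bg$, because $(\varepsilon_ng_n)$ has the law of $(g_n)$ and $|g_n|=1$.

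Second, let $\bA$ be a fixed matrix, and let $\bzeta$ have independent entries of mean zero and modulus one. Then
\begin{equation}\label{vectortail}
\mathbb{P}\big\{\|\bA\bzeta\|>\sqrt2\,(\|\bA\|_F+\sqrt L\,\|\bA\|)\big\}\le e^{-L}.
\end{equation}
This follows from the main theorem of \cite{HKZ}, applied to the real vector $(\operatorname{Re}\bzeta,\operatorname{Im}\bzeta)$, which is $1$-subgaussian by Hoeffding's lemma.

\begin{prop}\label{prop:invert}
With probability at least $1-8Me^{-L}$, we have $\|\bW\|\lesssim\sqrt{KL/M}$.
\end{prop}

\begin{proof}
Write $\bE_1\bG\bH_2=\sum_ng_n\be_n\bh_n^*$, where the $\be_n$ are the columns of $\bE_1$ and the $\bh_n^*$ are the rows of $\bH_2$. By Proposition~\ref{prop:single}(c),
\[
\sigma^2\le\|\bE_1\|^2\max_n\|\bh_n\|^2+\|\bH_2\|^2\max_n\|\be_n\|^2\lesssim K/M .
\]
Apply \eqref{matrixtail} with $d_1+d_2=2K\le4M$. The other block is treated in the same way.
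\end{proof}

\begin{prop}\label{prop:uniform}
Outside an event of probability at most $52Me^{-L}$, if $\|\bW\|\le\frac12$ then $\|R_i\|_\infty\lesssim\sqrt{KL/M}$ for $i=1,2$.
\end{prop}

\begin{proof}
Fix $t$, and let $\bb^T=\bc(t/M)^*(\bI-\bH_1\bE_1)$. This vector is deterministic. Its entries $e^{j2\pi nt/M}-F_{\bH_1\be_n}(t)$ have modulus $\lesssim1$ by Proposition~\ref{prop:single}(b),(c). By \eqref{remainder},
\[
R_1(t)=\bz^T\bw_2,\qquad\bz=\bH_2^T\diag(\bb)\,\bg .
\]
The matrix $\bH_2^T\diag(\bb)$ has spectral norm $\lesssim M^{-1/2}$ and rank at most $2K$. So \eqref{vectortail} gives $\|\bz\|\lesssim\sqrt{(K+L)/M}$, except with probability $e^{-L}$.

Now condition on any $\bg$ with $\|\bW\|\le\frac12$. By \eqref{choice}, $\bw_2=\bT\bu$, where $\bu$ lists the $K$ signs, $\bT$ depends only on $\bg$, and $\|\bT\|\le2$. Applying \eqref{vectortail} to the row $\bz^T\bT$ and the vector $\bu$ gives $|R_1(t)|\lesssim\|\bz\|\sqrt L$, except with probability $e^{-L}$. By Cauchy--Schwarz, also $|R_1(t)|\le2\|\bz\|\sqrt K$ for all signs. (This last bound is the one used for Remark~\ref{rmk:signs}.) Therefore
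\[
|R_1(t)|^2\lesssim\frac{(K+L)\min\{K,L\}}{M}\le\frac{2KL}{M}.
\]
The same holds for $R_2$. Take a union bound over the two failure events, the two channels, and the $13M$ points of $\frac1{13}\mathbb{Z}\cap[0,M)$. By \eqref{bernstein}, $\|R_i\|_\infty$ exceeds the maximum of $|R_i|$ on this grid by at most $\frac{4\pi}{26}\|R_i\|_\infty$. So it is at most twice that maximum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The conclusions of Propositions~\ref{prop:invert} and~\ref{prop:uniform} hold together with probability at least $1-60Me^{-L}=1-\eta$. Since $M\ge4$, we have $L\le4\log(M/\eta)$, so \eqref{samples} gives $KL/M\le4/C$. For a large enough absolute constant $C$, it follows that $\|\bW\|\le\frac12$ and $8\pi^2\|R_i\|_\infty\le\frac1{30}$.

Recall that $R_i=R_i'=0$ on $X_i$. By \eqref{bernstein}, $\|R_i''\|_\infty\le16\pi^2\|R_i\|_\infty$. Taylor's formula at the nearest point of $X_i$ gives
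\[
|R_i(t)|\le8\pi^2\|R_i\|_\infty\,\rho(t,X_i)^2\le\rho(t,X_i)^2/30,
\]
the first inequality being trivial when $\rho(t,X_i)=1$. With Proposition~\ref{prop:single}(a),
\[
|P_i(t)|\le|F_{\bH_i\bv_i}(t)|+|R_i(t)|\le1-\rho(t,X_i)^2/30 .
\]
Thus \eqref{conditions} holds, and Proposition~\ref{prop:dual} completes the proof.
\end{proof}

\section{Conclusions}\label{sec:conclusion}
The demixing theorem of Li and Chi follows from one explicit interpolation formula and one uniform bound on the interference. The proof keeps the separation $1/M$ and needs only $M\ge CK\log(M/\eta)$. With zero slopes, \eqref{hermite} is also a closed-form certificate for the single-channel theorem of \cite{CFG}, and it may shorten other arguments that perturb that certificate. Our method does not decide whether \eqref{samples} suffices for deterministic signs.

\end{document}
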